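# Active noise lifts Hebbian associative memory above a universal equilibrium bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations and effective equilibrium theories indicate that active noise improves associative memory. They leave open whether activity achieves anything that cooling or stronger couplings could not. We prove that it does. We consider $N$ phase oscillators whose Hamiltonian contains $\alpha N$ random binary patterns only through pairwise Hebbian couplings, with an arbitrary smooth coupling waveform. In equilibrium, at any temperature, a memory protected by a free energy barrier of order $N$ has overlap at most $\operatorname{erf}(1/\sqrt{2\alpha})$. In contrast, for every $\alpha<1$ and $\delta>0$ we construct a waveform and an on-site potential for which Ornstein–Uhlenbeck noise of suitable short persistence retrieves every pattern with overlap at least $1-\delta$. Retrieval succeeds from every cue in a neighborhood that does not shrink with $\delta$, and it lasts for a time exponential in $N$. No network of this class can do the same at $\alpha>1$. The construction uses high harmonics of small energy, which active noise rectifies into a non-gradient force.

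---

Hebbian learning stores patterns by adding their outer products [1]. When the number of patterns is proportional to the number $N$ of neurons, each pattern is disturbed by crosstalk from the others. For Ising neurons, replica theory places the loss of retrieval at a load $\alpha\approx0.138$ [2]. It is known rigorously that energy barriers surround the patterns at small load [3] and that a positive fraction of errors is unavoidable at every positive load [4]. The limiting free energy was identified recently [5].

Du, Behera and Vaikuntanathan [6] asked what changes when an oscillator memory is driven by active noise. In their simulations, retrieval survives larger loads and noise strengths than under thermal noise. They explained this by an effective Hamiltonian with strengthened couplings, in which the second harmonic gains more than the first, and they proposed that nonlinearity helps memory out of equilibrium. Related work treats continuous spins [7] and connects activity to Hebbian unlearning [8].

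The comparison in Ref. [6] is made at equal noise strength, and a Hamiltonian with stronger couplings is still an equilibrium model. It therefore remains to be decided whether an active Hebbian network can outperform *all* equilibrium ones. An answer needs a limit that holds for every nonlinearity and temperature, and an active network that provably exceeds it. We supply both, at extensive load.

Several known ideas enter the construction. Crosstalk can be removed by changing the couplings, as in the projection rule and its "dreaming" approximation [9]. It can also be reduced by non-monotonic neurons [10], for which simulations, local stability analysis and mean-field theory give capacities of roughly $0.3$ to $0.4$ [10,11]. A second harmonic gives oscillator networks error-free stable states for order $N/\log N$ patterns [12]. Colored noise drives currents in asymmetric periodic potentials [13]. Closest in spirit, Stahl, Lake and Khemani [14] proved that two-temperature ratchets, with auxiliary spins and designed interactions, simulate local spin dynamics, including Toom's memory. Here the couplings remain Hebbian and reciprocal, there are no auxiliary units, and all oscillators feel the same kind of noise.

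Section I defines the model and Sec. II states the results. Section III explains the two mechanisms and assembles the proof for active noise. Section IV concludes. The detailed proofs are in Appendices A–C.

## I. Model

Let $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ be patterns. Unless stated otherwise, their entries are independent and uniform, and $p/N\to\alpha>0$. The phases $\theta_i\in\mathbb R/2\pi\mathbb Z$ have Hamiltonian
$$
H(\theta)=-\frac12\sum_{i,j}J_{ij}f(\theta_i)f(\theta_j)+U(\theta),\qquad J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu. \tag{1}
$$
The waveform $f$ is any smooth periodic function independent of $N$, and its amplitude sets the coupling strength. The function $U$ is smooth and independent of the patterns, with $\sup|\partial_iU|$ bounded uniformly in $i$ and $N$. The model of Ref. [6] has $f=\cos$ and $U=-\frac{\epsilon}{4N}(\sum_i\cos2\theta_i)^2$.

The dynamics is that of active Ornstein–Uhlenbeck particles [15],
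$$
\dot\theta=-\nabla H+\eta,\qquad \tau\,d\eta_i=-\eta_i\,dt+\sqrt{2T}\,dW_i, \tag{2}
$$
with independent Brownian motions $W_i$ and stationary $\eta$. Passive noise is the case $\tau=0$, that is, $d\theta=-\nabla H\,dt+\sqrt{2T}\,dW$. For $T>0$ it preserves the Gibbs measure $\Gamma\propto e^{-H/T}d\theta$.

The overlap with a target pattern $\xi$ is $M(\theta)=N^{-1}\sum_i\xi_i\cos\theta_i$. Let $0<\delta<r$. In the next two definitions, $c$ and $t_*$ are positive constants independent of $N$ and of the patterns.

The target is **$(r,\delta)$-retrieved** if, for every cue $\theta(0)$ with $M\ge1-r$,
$$
\mathbb P\big(M(\theta(t))\ge1-\delta\ \text{ for all } t_*\le t\le e^{cN}\big)\ge1-e^{-cN}.
$$
This demands the correction of errors, so a network that merely freezes its cue does not qualify.

Let $\mathcal S=\{1-r\le M<1-\delta\}$. The target has an **$(r,\delta)$-barrier** at temperature $T$ if
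$$
\Gamma(\mathcal S)\le e^{-cN}\,\Gamma(M\ge1-\delta)\quad(T>0),\qquad \inf_{\mathcal S}H\ge\min_{M\ge1-\delta}H+cN\quad(T=0).
$$
This is the static notion of a retrieval state as a well of the free energy.

We write $\operatorname{av}$ for $N^{-1}\sum_i$, and set $(x,x')=\operatorname{av}x_ix_i'$ and $\|x\|^2=(x,x)$. The Euclidean norm is $|x|$ and the operator norm is $\|J\|$. Scalar functions act on vectors entrywise. Constants $c,C$ do not depend on $N$, which is always taken large.

## II. Results

**Theorem 1 (equilibrium bound).** *Fix $\alpha>0$, $T\ge0$, $0<\delta<r$, and any $f$ and $U$ as in Sec. I. Suppose that, with probability tending to one, $\xi^1$ has an $(r,\delta)$-barrier. Then*
$$
1-\delta\le\operatorname{erf}\!\left(\frac1{\sqrt{2\alpha}}\right). \tag{3}
$$
*The same conclusion holds if, with probability tending to one, $\xi^1$ is $(r,\delta)$-retrieved under passive noise.*

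The right side of (3) is the classical signal-to-noise estimate for one update of a Hopfield network started at a pattern. The theorem says that no waveform, potential or temperature improves on it. For $T>0$, the only property of the dynamics used in the proof is that it preserves $\Gamma$.

The second result does not need random patterns. Say that a pattern set is **$(\lambda,\Lambda,\varepsilon_0)$-regular** if $\|J\|\le\Lambda$ and
$$
\frac1N\sum_{i\in G}\Big(\sum_\mu b_\mu\xi^\mu_i\Big)^2\ge\lambda|b|^2\quad\text{for all } b\in\mathbb R^p \text{ and all } G \text{ with } |G|\ge(1-\varepsilon_0)N. \tag{4}
$$

**Theorem 2 (active retrieval).** *For all $\lambda,\Lambda,\varepsilon_0>0$ there is $r>0$ with the following property. For every $\delta\in(0,r)$, $T>0$ and $\tau_0>0$, there are smooth periodic functions $f,V$ and a persistence time $\tau\in(0,\tau_0)$ such that the dynamics (1)–(2), with $U=\sum_iV(\theta_i)$, $(r,\delta)$-retrieves every pattern of every $(\lambda,\Lambda,\varepsilon_0)$-regular set, for all large $N$.*

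*Random patterns at load $\alpha<1$ are regular with probability at least $1-e^{-cN}$, with constants depending only on $\alpha$.*

The two theorems separate active from passive noise at every load in $(0,1)$. For small $\delta$, the Hamiltonian of Theorem 2 loses its accuracy if the active noise is replaced by a thermal bath at any temperature, and no other Hamiltonian of the form (1) restores it.

For example, Ref. [6] counts retrieval as successful when the overlap exceeds $0.8$. For $0.61\le\alpha<1$, the right side of (3) is below $0.8$, whereas the active overlap can be made arbitrarily close to one.

The range of loads in Theorem 2 is optimal, apart from its endpoint.

**Proposition 3.** *Fix $\alpha>1$, $T,\tau>0$, $0<\delta<r\le1$, and any $f$ and $U$ as in Sec. I. If $\xi^1$ is $(r,\delta)$-retrieved with probability tending to one, then $\delta\ge r\operatorname{erfc}\big(1/\sqrt{2(\alpha-1)}\big)$.*

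## III. Theory

### A. Effective dynamics

Under gradient dynamics, an oscillator that sends the signal $f(\theta_i)$ must respond to its input through $f'(\theta_i)$. Active noise can remove this constraint.

Let $A$ and $F$ be smooth periodic functions with $\int_0^{2\pi} A=0$. For a large integer $k$, set $a=k^{-1/7}$ and
$$
\tau=\frac1{k^2T},\qquad V(\theta)=-\int_0^\theta A-Ta\cos k\theta,\qquad f(\theta)=aF(\theta)+\frac{a^4}{2\nu}\sin2k\theta. \tag{5}
$$
Here $\nu<0$ is the numerical constant in Eq. (A4). The harmonic $k$ of $V$ and the harmonic $2k$ of $f$ form a ratchet whose asymmetry is proportional to the Hebbian input. The noise rectifies this asymmetry into a drift.

**Proposition 4.** *Fix $A,F$ and $T,\Lambda,t_0,\varepsilon>0$. For every sufficiently large $k$ there is $c>0$ such that the following holds for every symmetric $J$ with $\|J\|\le\Lambda$ and every initial state $(\theta(0),\eta(0))$. Let $\theta$ solve (1), (2), (5) with $U=\sum_iV(\theta_i)$, and let*
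$$
du=[A(u)+JF(u)]\,dt+\sqrt{2T}\,dW,\qquad u(0)=\theta(0), \tag{6}
$$
*with the same $W$. Put $y=\eta/(kT)$. Then*
$$
\mathbb P\Big(\sup_{t\le t_0}\|y\|\le2\ \text{ and }\ \sup_{t\le t_0}\operatorname{av}[1-\cos(\theta_i-u_i)]>\varepsilon\Big)\le e^{-cN}.
$$

The proof is in Appendix A. The required $k$ does not depend on $N$.

The first-order enhancement factors of Ref. [6] are $1+2k^2\tau T$, for the harmonics $k=1,2$. Equation (5) keeps $k^2\tau T=1$. It thus lies outside that expansion, however small $\tau$ is.

### B. Retrieval under the effective dynamics

Equation (6) has the form of Morita's non-monotonic network [10]. To see what it can do, rescale $u$ so that the pattern is at $u=\xi$. Take $A(u)=-u$, and $F(u)=g(\pm1-u)$ near $u=\pm1$. In this linear range, a fixed point satisfies
$$
u=gJ(1+gJ)^{-1}\xi .
$$
This is the dreaming kernel [9]. As $g\to\infty$, it tends to the projection onto the span of the patterns, which has no crosstalk. Appendix B constructs a Lyapunov function that turns this observation into a statement about every nearby cue.

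**Proposition 5.** *For all $\lambda,\Lambda,\varepsilon_0>0$ there is $r>0$ with the following property. For every $\delta\in(0,r)$ there are $A,F$ as in Sec. III A and $T,t_*,c>0$ such that, for every target in a regular pattern set and every $u(0)$ with $M(u(0))\ge1-r$, the solution of (6) satisfies*
$$
\mathbb P\big(M(u(t))\ge1-\delta/2\ \text{ for all } t\in[t_*,2t_*]\big)\ge1-e^{-cN}.
$$

*Proof of Theorem 2.* Take the data of Proposition 5. Apply Proposition 4 with $t_0=2t_*$ and $\varepsilon=\delta^2/8$, so that its estimate gives $|M(\theta)-M(u)|\le\sqrt{2\varepsilon}=\delta/2$.

At a fixed time the $y_i$ are independent standard Gaussians, so $\|y\|^2\le2$ except with probability $e^{-cN}$. The process $\|y\|^2$ has drift $2(1-\|y\|^2)/\tau$ and quadratic variation rate $8\|y\|^2/(\tau N)$. It therefore rises from $2$ to $4$ within a unit time with probability at most $e^{-cN}$. A union bound shows that $\|y\|\le2$ for an exponentially long time, except with exponentially small probability.

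Restart (6) from $\theta(nt_*)$ at each time $nt_*$. If $M(\theta(nt_*))\ge1-r$, the two propositions give $M(\theta)\ge1-\delta$ on $[(n+1)t_*,(n+2)t_*]$, except with exponentially small probability. Since $\delta<r$, the argument repeats. A union bound over $e^{c'N}$ steps, with $c'$ small, proves retrieval.

Replacing $(H,T,\tau)$ by $(sH,sT,\tau/s)$ only rescales time and preserves the form (1). Hence $T$ may be prescribed, and a large $k$ makes $\tau<\tau_0$.

For regularity we use two estimates from Ref. [16]. An $n\times p$ matrix of independent signs, with $n\ge p$, has least singular value at most $\epsilon(\sqrt n-\sqrt{p-1})$ with probability at most $(C\epsilon)^{n-p+1}+e^{-cn}$. Also, at any load,
$$
\mathbb P(\|J\|>s)\le e^{-cNs}\qquad\text{for } s\ge\Lambda(\alpha). \tag{7}
$$
Fix a small $\epsilon$. For each $G$ with $|G|\ge(1+\alpha)N/2$, inequality (4) then fails with probability at most $e^{-c_1N}$, where $\lambda$ and $c_1$ depend only on $\alpha$. Choose $\varepsilon_0<(1-\alpha)/2$ so small that (4) involves at most $e^{c_1N/2}$ sets $G$. ∎

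### C. Cavity calculation

Let $\xi=\xi^1$, and define
$$
m_\mu=(\xi^\mu,f(\theta)),\qquad m=m_1,\qquad c_\mu=(\xi,\xi^\mu),\qquad \kappa=\sum_{\mu\ge2}c_\mu m_\mu . \tag{8}
$$
Oscillator $i$ receives the signal $\xi_im$ and the crosstalk $\sum_{\mu\ge2}\xi_i^\mu m_\mu$. The quantity $\kappa$ measures the part of the crosstalk that comes from chance correlations with the target. If $f(\theta)$ were exactly proportional to $\xi$, then $\kappa$ would be approximately $\alpha m$.

The active network makes $\kappa$ much smaller than this. In equilibrium the reverse happens. We prove that, for the Gibbs measure confined by the barrier and slightly perturbed,
$$
\kappa=(\alpha+b_N)\,m+o(1),\qquad b_N\ge0. \tag{9}
$$
The sign of $b_N$ is the positivity of an equilibrium susceptibility.

By (9), the signal at site $i$ can be imitated by biasing the entries $(\xi_i^\mu)_{\mu\ge2}$ along a vector whose length is asymptotically at most $1/\sqrt\alpha$. The sign of such a bias cannot be detected more reliably than (3) allows. Appendix C carries out this argument by the cavity method [17], without assuming replica symmetry.

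## IV. Conclusion

Active noise gives Hebbian networks an accuracy that no equilibrium network of the form (1) has. The rescaled Hamiltonian to which Ref. [6] applies replica theory is itself of that form, so strengthened couplings cannot account for the gain proved here. The proposal that nonlinearity helps out of equilibrium is nevertheless borne out, because the gain is produced by two high harmonics of arbitrarily small energy.

Theorem 2 is an existence result. Its waveform depends on $\alpha$ and $\delta$, its harmonic $k$ is very large, and its basin radius is small. It does not determine the active phase diagram of the cosine model. Theorem 1 concerns barriers of order $N$ and retrieval from every nearby cue, and does not exclude frozen or transient states. How few harmonics suffice to exceed (3) remains open.

## Appendix A: Details of the effective dynamics

We use the method of correctors [18]. Constants $C$ and $O(\cdot)$ terms in this appendix are independent of $k$. Symbols introduced within an appendix are local to it.

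### 1. The free fast process

Let $L_0=y\partial_\varphi-y\partial_y+\partial_y^2$, and write $\partial=\partial_\varphi$. Let $\langle\cdot\rangle$ denote the average over uniform $\varphi$ and standard Gaussian $y$. Let $\mathcal C$ consist of the finite sums $\sum_ne^{in\varphi}g_n(y)$ in which each $g_n$ and all its derivatives are bounded.

For $G\in\mathcal C$ with $\langle G\rangle=0$, set $RG=\int_0^\infty e^{tL_0}G\,dt$. We claim that
$$
L_0RG=-G,\qquad |RG|\le C(1+|y|),\qquad |\partial_yRG|\le C,\qquad \partial RG\in\mathcal C. \tag{A1}
$$
Indeed,
$$
e^{tL_0}[e^{in\varphi}g]=e^{in(\varphi+(1-e^{-t})y)}\,\mathbb E\big[e^{inZ_t}g(e^{-t}y+Y_t)\big],
$$
where $Y_t=\sqrt2\int_0^te^{s-t}dW_s$ and $Z_t=\sqrt2W_t-Y_t$. Given $Y_t$, the variable $Z_t$ is Gaussian with variance $2t-4\tanh(t/2)\ge2t-4$. For $n\ne0$, the displayed function and each of its derivatives are therefore $O(e^{-t})$.

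For $n=0$, the function $g$ is Lipschitz and has Gaussian mean zero. The displayed function is then $O(e^{-t}(1+|y|))$, and its $y$-derivatives are $O(e^{-t})$. Integration in $t$ proves (A1).

### 2. Correctors

Write $\mathsf s=\sin\varphi$, $\mathsf c=\cos2\varphi$ and $L_a=L_0-a\,\mathsf s\,\partial$. Define
$$
\chi_1=-R\mathsf s,\qquad \chi_j=-R(\mathsf s\,\partial\chi_{j-1}),\qquad \chi=y+\sum_{j=1}^7a^j\chi_j .
$$
The operator $R$ commutes with the reflection $(\varphi,y)\mapsto(-\varphi,-y)$. By induction, every argument of $R$ above is odd and so has mean zero. The sum telescopes:
$$
y-a\mathsf s+L_a\chi=-a^8\mathsf s\,\partial\chi_7=O(a^8). \tag{A2}
$$

Next put $Q=\mathsf c\,(1+a\partial\chi_1+a^2\partial\chi_2)$ and $\psi=\psi_0+a\psi_1+a^2\psi_2$, where
$$
\psi_0=R\mathsf c,\qquad \psi_1=R(\mathsf c\,\partial\chi_1-\mathsf s\,\partial\psi_0),\qquad \psi_2=R(\mathsf c\,\partial\chi_2-\mathsf s\,\partial\psi_1-\nu),
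$$
and $\nu=\langle\mathsf c\,\partial\chi_2-\mathsf s\,\partial\psi_1\rangle$. The argument of $R$ in $\psi_1$ has only odd Fourier modes, so its mean is zero. Then
$$
Q+L_a\psi=\nu a^2+O(a^3). \tag{A3}
$$
The remainders in (A2) and (A3) are uniform in $(\varphi,y)$.

### 3. The ratchet coefficient

With operators acting on everything to their right,
$$
\nu=\langle\mathsf c\,\partial R\,\mathsf s\,\partial R\,\mathsf s\rangle+\langle\mathsf s\,\partial R\,\mathsf c\,\partial R\,\mathsf s\rangle+\langle\mathsf s\,\partial R\,\mathsf s\,\partial R\,\mathsf c\rangle .
$$
The integrals of the stationary process $y$ over adjacent intervals of lengths $t_1,t_2$ have variances $2(t_j-1+e^{-t_j})$ and covariance $(1-e^{-t_1})(1-e^{-t_2})$. Substitute $v=1-e^{-t_1}$ and $w=1-e^{-t_2}$. For nonzero integers with $n_1+n_2+n_3=0$, this gives
$$
\langle e^{in_1\varphi}\partial R\,e^{in_2\varphi}\partial R\,e^{in_3\varphi}\rangle=n_1n_3\,I(-n_1,n_3),
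$$
$$
I(l,m)=\int_0^1\!\!\int_0^1(1-v)^{l^2-1}(1-w)^{m^2-1}e^{l^2v+m^2w-lmvw}\,dv\,dw .
$$
The contributing triples are the permutations of $\pm(1,1,-2)$, each with coefficient $-1/8$. Hence
$$
\nu=I(2,1)-\tfrac14I(1,-1). \tag{A4}
$$
Since $e^{vw}\ge1+vw$, we have $\frac14I(1,-1)\ge\frac14[(e-1)^2+1]>0.98$. By convexity in $w$,
$$
I(2,1)\le\frac12\int_0^1(1-v)^3(e^{4v}+e^{1+2v})\,dv=\frac{3e^4-71}{256}+\frac{e(3e^2-19)}{16}<0.91 .
$$
Thus $\nu<0$. For white noise, both terms in (A4) would equal $1/4$.

### 4. Proof of Proposition 4

Put $\varphi_i=k\theta_i$ and $h=Jf(\theta)/a$. Then $\|h\|\le C$ and $\|h-JF(\theta)\|\le Ca^3$. Equation (2) becomes
$$
\dot\theta_i=kT(y_i-a\sin\varphi_i)+G_i,\qquad dy_i=-k^2Ty_i\,dt+k\sqrt{2T}\,dW_i,
$$
$$
G_i=A(\theta_i)+h_i\Big(a^2F'(\theta_i)+\frac{\cos2\varphi_i}{\nu a^2}\Big).
$$
The process $h$ is continuously differentiable in time. While $\|y\|\le2$, we have $\|G\|\le Ca^{-2}$, $\|\dot\theta\|\le Ck$ and $\|\dot h\|\le Ca^{-4}k$.

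Define the corrected phase
$$
\tilde\theta_i=\theta_i+\frac{\chi(\varphi_i,y_i)}k+\frac{h_i\,\psi(\varphi_i,y_i)}{\nu a^2k^2T}.
$$
By Itô's formula, its drift is
$$
kT(y_i-a\mathsf s+L_a\chi)+G_i(1+\partial\chi)+\frac{h_iL_a\psi}{\nu a^2}+\frac{h_iG_i\,\partial\psi}{\nu a^2kT}+\frac{\dot h_i\,\psi}{\nu a^2k^2T}.
$$
The first term is $O(a)$ by (A2). By (A3), the next two sum to $A(\theta_i)+h_i+O(a)(1+|h_i|)$. By Cauchy–Schwarz, the absolute values of the last two have site averages at most $Ca^{-4}/k$ and $Ca^{-6}/k$, both of which are $O(a)$. Therefore
$$
d\tilde\theta_i=[A(\theta_i)+(JF(\theta))_i+\rho_i]\,dt+\sqrt{2T}\,(1+\sigma_i)\,dW_i,
$$
where $\operatorname{av}|\rho_i|\le Ca$ and $\operatorname{av}|\tilde\theta_i-\theta_i|\le Ca$ while $\|y\|\le2$. The coefficient $\sigma_i=\partial_y\chi-1+h_i\partial_y\psi/(\nu a^2kT)$ satisfies $\|\sigma\|\le Ca$ at all times.

Let $D=\operatorname{av}[1-\cos(\tilde\theta_i-u_i)]$. The drift of (6), evaluated at $\theta$ and at $u$, differs in squared norm by at most $C(D+a)$. Also $\operatorname{av}\sin^2(\tilde\theta_i-u_i)\le2D$. Because the sine is bounded, the estimate on $\operatorname{av}|\rho_i|$ is enough to give
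$$
D(t)\le Ca+C\int_0^t(D+a)\,ds+\mathcal M(t)
$$
while $\|y\|\le2$. Here $\mathcal M$ is a martingale with quadratic variation at most $Ca^2t/N$. Except with probability $e^{-cN}$, we have $\sup_{t\le t_0}|\mathcal M|\le a$. Gronwall's inequality then gives $D\le Ca$ on $[0,t_0]$, and the same bound holds with $\theta$ in place of $\tilde\theta$. Taking $k$ large completes the proof. ∎

## Appendix B: Details of the retrieval estimate

### 1. Gauge and choice of functions

The affine change of variable $\theta\mapsto1-2\theta/\pi$ preserves the form of (6). We therefore work on $\mathbb R/4\mathbb Z$, represented by $(-2,2]$, where the target is at $u=\xi$. We write the coupling term as $gJF(u)$ and take $A$ and $F$ odd. After the gauge change $u_i\mapsto\xi_iu_i$, which preserves regularity, we may assume $\xi=\mathbf 1$.

Put $d(u)=1-u$ on $(-2,2]$. Its absolute value lies between one and three times the circle distance from $u$ to $1$. Hence
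$$
\|d\|^2/18\le1-M\le2\|d\|^2. \tag{B1}
$$

Let $\gamma=\lambda/\Lambda$ and $w=10^{-5}\gamma$. By (4), the nonzero eigenvalues of $J$ lie in $[\lambda,\Lambda]$, and
$$
\frac1N\sum_{i\in G}e_i^2\ge\gamma\|e\|^2\qquad\text{if } e\in\operatorname{range}J \text{ and } |G|\ge(1-\varepsilon_0)N. \tag{B2}
$$

Choose a smooth odd $F$, supported within distance $1/2$ of $\pm1$, such that
$$
F=d\ \text{ on }[1-w,1+w],\qquad Fd\ge0\ \text{ on }[0,2],\qquad |F|\le2w,\qquad -1\le F'\le8w .
$$
Such a function falls steeply through zero at $\pm1$ and returns slowly to zero on each side. Let $\ell=T/8$. Choose a smooth odd periodic $A$ with $|A|\le2$ and $A(u)=-u$ for $|u|\le2-\ell$.

We will choose $r$, $t_*$, $g$ and $T$, in that order. In the pathwise estimates below, $c$ and $C$ depend only on $\lambda,\Lambda,\varepsilon_0$. Terms written $O(T)$ or $O(\sqrt T)$ may also depend on $g$ and $t_*$.

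Let $J^+$ be the pseudoinverse of $J$. Since $\mathbf 1\in\operatorname{range}J$, we can set
$$
x=F(u),\qquad x^*=J^+\mathbf 1/g,\qquad e=gJx-\mathbf 1=gJ(x-x^*),\qquad E=\tfrac12(x-x^*,e).
$$
Then $\|x^*\|\le1/(g\lambda)$ and $2g\lambda E\le\|e\|^2\le2g\Lambda E$. The drift of $u_i$ is $A(u_i)+1+e_i$, which equals $d_i+e_i$ when $|u_i|\le2-\ell$.

### 2. Drift inequalities

Let $\mathcal G$ be the generator. Define $q_0=d^2/2$ on $[1,2]$ and $q_0=d^2/18$ on $[-2,1]$. This function is continuous on the circle and has a concave corner at $\pm2$. Let $q(u)$ be its average over $[u-\ell,u+\ell]$. Since $q'$ is Lipschitz, Itô's formula applies to $Y=\operatorname{av}q(u_i)$. Moreover,
$$
\|d\|^2/18-\ell\le Y\le\|d\|^2/2+\ell .
$$
For $|u|\le2-\ell$, we have $|q'-q_0'|\le\ell$ and $q''\le1$. Elsewhere, $|q'|\le1$ and $Tq''\le-T/(2\ell)=-4$. A site in this second region contributes at most $-1+|e_i|\le-d_i^2/9+(|d_i|+\ell)|e_i|$. Combining the two cases,
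$$
\mathcal GY\le-\|d\|^2/9+\|d\|\|e\|+O(T). \tag{B3}
$$

Stop the process when $Y$ first reaches $\varepsilon_0w^2/36$. Until then, for small $T$, the set $G=\{i:|d_i|\le w\}$ has at least $(1-\varepsilon_0)N$ elements. On $G$ we have $F'=-1$, so (B2) gives
$$
\mathcal GE=\operatorname{av}[F'e(d+e)]+O(T)\le-\frac\gamma4\|e\|^2+\frac{\|d\|^2}\gamma+O(T). \tag{B4}
$$

Now let $Z=E+\operatorname{av}(Fd)$. Using $(Fd)'=F'd-F$ and $(x,e)=2E+(x^*,e)$, we obtain the identity
$$
\mathcal GZ=\operatorname{av}\big[F'(d+e)^2-Fd\big]-2E-(x^*,e)+O(T).
$$
On $G$, the bracket equals $-(d+e)^2-d^2\le-e^2/2$. Off $G$, it is at most $8w(d+e)^2+2wd^2\le18w(d^2+e^2)$. By (B2),
$$
\mathcal GZ\le-\frac\gamma2\|e\|^2+18w(\|d\|^2+\|e\|^2)-2E+\frac{\|e\|}{g\lambda}+O(T).
$$

The Lyapunov function is $\mathcal L=Z+\gamma Y/36$. Since $-2wd^2\le Fd\le d^2$,
$$
E+c\|d\|^2-T\le\mathcal L\le E+C\|d\|^2+T .
$$
Add the bounds for $\mathcal GZ$ and $\mathcal GY$, using
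$$
\frac{\|d\|\|e\|}{36}\le\frac{\|d\|^2}{648}+\frac{\|e\|^2}8,\qquad \frac{\|e\|}{g\lambda}\le\frac{\gamma\|e\|^2}8+\frac C{g^2}.
$$
Our choice of $w$ then gives
$$
\mathcal G\mathcal L\le-c\mathcal L+C/g^2+O(T). \tag{B5}
$$

### 3. Proof of Proposition 5

On $[0,2t_*]$, the martingale parts of $Y$, $E$ and $\mathcal L$ have quadratic variation of order $1/N$. Except with exponentially small probability, they stay below $T$ in absolute value. On that event we may integrate (B3)–(B5), with or without a decaying exponential weight, at a cost $O(T)$.

Let $r=\rho^2/18$, with $\rho$ small, and take $g\ge1/\rho$. Then $\|d(0)\|\le\rho$ by (B1), and $E(0)\le Cg\rho^2$. We first remove the factor $g$ from this last bound.

Put $D(t)=\sup_{s\le t}\|d(s)\|$. From (B4) and $\|e\|^2\ge2g\lambda E$,
$$
E(t)\le Cg\rho^2e^{-cgt}+CD(t)^2/g+O(T).
$$
Since $\|e\|^2\le2g\Lambda E$, it follows that $\int_0^t\|e\|\,ds\le C\rho+CtD(t)+O(\sqrt T)$. Inserting this into (B3) gives
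$$
D(t)^2\le C\rho^2+C\rho D(t)+CtD(t)^2+O(\sqrt T).
$$
Thus there is $t_1>0$, depending only on the regularity constants, such that $D(t_1)\le C\rho$ once $T$ is small. The quantity $ge^{-cgt_1}$ is bounded in $g$, so $\mathcal L(t_1)\le C\rho^2$.

From time $t_1$ we apply (B5). Up to the stopping time, and for $t\le2t_*$, we conclude that
$$
\|d(t)\|^2\le C\rho^2e^{-ct}+C/g^2+O(T).
$$
For small $T$, the right side is at most $C\rho^2$. If $\rho$ is small enough, depending only on the regularity constants, the process is therefore never stopped. Finally choose $t_*$ large, then $g$ large, then $T$ small, so that the right side is at most $\delta/4$ on $[t_*,2t_*]$. Inequality (B1) completes the proof. ∎

## Appendix C: Details of the cavity calculation

### 1. Replacing a signal by a bias

Let $\sigma\in\{\pm1\}$ and $z\in\{\pm1\}^{p-1}$ be independent and uniform. Let $v\in\mathbb R^{p-1}$ satisfy $\max_\mu|v_\mu|\le N^{-2/5}$ and $|v|\le C$, and set $\omega=N^{-1/5}$.

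Form $z'$ from $z$ as follows. Independently for each $\mu$, with probability $\omega$, replace $z_\mu$ by a fresh sign of mean $\sigma v_\mu/\omega$. Given $\sigma$, the $z'_\mu$ are then independent with means $\sigma v_\mu$. Also,
$$
z'-z=\sigma v-\omega z+\zeta, \tag{C1}
$$
where, given $(\sigma,z)$, the $\zeta_\mu$ are independent and centered with variance at most $4\omega$.

For every function $\Phi$ with $|\Phi|\le1$,
$$
\mathbb E[\sigma\Phi(z')]\le\operatorname{erf}(|v|/\sqrt2)+o(1), \tag{C2}
$$
uniformly in $\Phi$ and $v$. Indeed, the left side is at most the total variation distance between the two conditional laws of $z'$. Their log-likelihood ratio is $2\sum_\mu z'_\mu\operatorname{artanh}v_\mu$. Along any subsequence with $|v|\to s$, the central limit theorem shows that its law given $\sigma=\pm1$ tends to $\mathcal N(\pm2s^2,4s^2)$. The distance therefore tends to $\operatorname{erf}(s/\sqrt2)$.

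### 2. Reduction to a confined Gibbs measure

It suffices to prove Theorem 1 for a barrier at $T>0$, by the following three observations.

If $T>0$, retrieval and the invariance of $\Gamma$ give $\Gamma(M\ge1-\delta)\ge(1-e^{-cN})\Gamma(M\ge1-r)$. This is a barrier.

If $T=0$ and retrieval holds, take $\delta'\in(\delta,r)$. A trajectory starting in $\{1-r\le M<1-\delta'\}$ moves a Euclidean distance at least $(\delta'-\delta)\sqrt N$ by time $t_*$. It loses energy $\int|\dot\theta|^2dt\ge(\delta'-\delta)^2N/t_*$. So there is an $(r,\delta')$-barrier, and we may let $\delta'\downarrow\delta$ at the end.

Given a barrier at $T=0$ and $\|J\|\le\Lambda$, let $\theta^*$ minimize $H$ on $\{M\ge1-\delta\}$. On a cube of small fixed side around $\theta^*$, we have $H\le H(\theta^*)+cN/2$ and $M\ge1-r$. This cube avoids $\mathcal S$, so it lies in $\{M\ge1-\delta\}$. Comparing volumes gives a barrier at a small fixed $T>0$.

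We now assume a barrier at $T>0$, and rescale $f$ and $U$ so that $T=1$. In the notation (8),
$$
\sum_\mu m_\mu^2+\sum_\mu c_\mu^2+|\kappa|\le C\|J\| .
$$
By (7), every fixed exponential moment of $\|J\|$ is bounded in $N$.

Fix $\delta_1\in(\delta,r)$. Let $\langle\cdot\rangle$ be the Gibbs average with weight $e^\Psi$ and partition function $\mathcal Z$, where
$$
\Psi=-H-LN(1-\delta_1-M)_++N^{3/4}(s_1m+s_2\kappa),\qquad s_1,s_2\in[-1,2].
$$
On $\{\|J\|\le\Lambda\}$, the last term is $o(N)$ and $\Gamma(M\ge1-\delta)\ge e^{-CN}$. For a large constant $L$, the second term suppresses $\{M<1-r\}$, while the barrier suppresses $\mathcal S$. Hence, uniformly in $s_1,s_2$,
$$
\mathbb E\langle\mathbf 1\{M<1-\delta\}\rangle\to0. \tag{C3}
$$

### 3. Concentration

This step is the standard perturbation argument [17]. Flipping $\xi_j^\mu$, for $\mu\ge2$, changes $\Psi$ by at most $C(|m_\mu|+|c_\mu|+1/N)$. Flipping $\xi^1_j$ changes it by at most $C(1+|\sum_{\mu\ge2}\xi_j^\mu m_\mu|)$. The squares of these bounds sum to at most $CN(1+\|J\|^2)$. Jensen's inequality bounds the decrease of $\log\mathcal Z$ under a flip by the Gibbs average of the corresponding bound. The Efron–Stein inequality then gives $\operatorname{Var}\log\mathcal Z\le CN$.

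Regard $\phi=N^{-3/4}\log\mathcal Z$ as a function of $s=s_1$. It is convex, with $\phi'=\langle m\rangle$ and $\phi''=N^{3/4}\langle(m-\langle m\rangle)^2\rangle$. The mean thermal variance of $m$, integrated over $s\in[0,1]$, is therefore $O(N^{-3/4})$. With $\bar\phi=\mathbb E\phi$ and $\epsilon=N^{-1/8}$, convexity also gives
$$
|\phi'(s)-\bar\phi'(s)|\le\bar\phi'(s+\epsilon)-\bar\phi'(s-\epsilon)+\frac1\epsilon\sum_{s'\in\{s,\,s\pm\epsilon\}}|\phi(s')-\bar\phi(s')| .
$$
The expectation of the right side integrates to $O(N^{-1/8})$.

The same argument applies to $s_2$ and $\kappa$. We can thus fix $s_1,s_2\in[0,1]$, depending on $N$, such that
$$
\mathbb E\langle|m-\bar m|+|\kappa-\bar\kappa|\rangle\to0,\qquad\text{where }\ \bar m=\mathbb E\langle m\rangle,\ \ \bar\kappa=\mathbb E\langle\kappa\rangle. \tag{C4}
$$

### 4. Equilibrium cannot screen the crosstalk

For $\mu\ge2$, put $y_\mu=\sqrt Nm_\mu$ and $\gamma_\mu=\sqrt Nc_\mu$, so that $\kappa=N^{-1}\sum_\mu\gamma_\mu y_\mu$. We truncate with the increasing function $\Theta(y)=N^{1/4}\tanh(N^{-1/4}y)$. Since $|y-\Theta(y)|\le N^{-1/4}y^2$ and $\mathbb E\max_\mu\gamma_\mu^2=O(\log N)$,
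$$
\bar\kappa=\frac1N\sum_{\mu\ge2}\mathbb E\big[\gamma_\mu\langle\Theta(y_\mu)\rangle\big]+o(1).
$$

Fix $\mu$ and drop it from $y_\mu$ and $\gamma_\mu$. Regard $G=\langle\Theta(y)\rangle$ as a function of the single entry $\xi_j^\mu\in[-1,1]$. With $x_j=f(\theta_j)$,
$$
\frac{\partial\Psi}{\partial\xi_j^\mu}=N^{-1/2}\big[yx_j+N^{-1/4}s_2(\gamma x_j+\xi_jy)\big].
$$
This derivative is bounded, so the Gibbs measures at all values of the entry have bounded density ratios. Differentiating $G$ twice therefore gives
$$
\sup|G''|\le CN^{-3/4}\langle1+y^2+\gamma^2\rangle,
$$
with the right side evaluated at the actual entry.

For a random sign, $\mathbb E[\xi_j^\mu G]=\mathbb EG'+O(\sup|G''|)$, conditionally on all other entries. Multiply by $\xi_j/\sqrt N$ and sum over $j$:
$$
\mathbb E[\gamma\langle\Theta(y)\rangle]=\mathbb E\langle\Theta'(y)m\rangle+\mathbb E\operatorname{Cov}(\Theta(y),ym)+O(N^{-1/4})\,\mathbb E\langle1+y^2+\gamma^2\rangle .
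$$
Here $\operatorname{Cov}$ is the Gibbs covariance.

Now sum over $\mu$ and divide by $N$. The remainder vanishes. We may replace $\Theta'$ by $1$, because $0\le1-\Theta'(y)\le N^{-1/2}y^2$. Replacing $m$ by $\bar m$ costs at most $C\,\mathbb E[(1+\|J\|)\langle|m-\bar m|\rangle]$, by $|\Theta(y)|\le|y|$ and Cauchy–Schwarz, and this tends to zero by (C4). Therefore
$$
\bar\kappa=(\alpha+b_N)\bar m+o(1),\qquad b_N=\frac1N\sum_{\mu\ge2}\mathbb E\operatorname{Cov}(\Theta(y_\mu),y_\mu).
$$
Since $\Theta$ is increasing, $b_N\ge0$. This is (9). With $\beta=1/(\alpha+b_N)\le1/\alpha$, we obtain
$$
\mathbb E\langle|m-\beta\kappa|\rangle\to0. \tag{C5}
$$

### 5. Proof of Theorem 1

Fix a site $i$; all estimates below are uniform in $i$. Put $\sigma=\xi_i$ and $z=(\xi_i^\mu)_{\mu\ge2}$. A hat means that site $i$ is omitted from sums over sites, with the normalization $1/N$ kept. Write $\hat{\mathbf m}=(\hat m_\mu)_{\mu\ge2}$ and $\hat{\mathbf c}=(\hat c_\mu)_{\mu\ge2}$.

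Split $\Psi=\Psi_0+X$, where
$$
\Psi_0=\frac N2\sum_\mu\hat m_\mu^2+\frac{p\,x_i^2}{2N}-U-LN(1-\delta_1-\hat M)_++N^{3/4}(s_1\hat m+s_2\hat\kappa)
$$
does not depend on $(\sigma,z)$, and
$$
X=x_i(\sigma\hat m+z\cdot\hat{\mathbf m})+\rho,
$$
$$
|\rho|\le L\,\mathbf 1\{M<1-\delta\}+CN^{-1/4}\big(1+|z\cdot\hat{\mathbf m}|+|z\cdot\hat{\mathbf c}|\big).
$$
Let $\langle\cdot\rangle_0$ be the Gibbs average over all $N$ phases with weight $e^{\Psi_0}$.

Take $v=\beta\hat{\mathbf c}$. With probability tending to one, $\max_\mu|v_\mu|\le N^{-2/5}$ and $|v|^2\le1/\alpha+o(1)$. On the complementary event set $v=0$. Construct $z'$ as in Sec. C 1, and let $X'=x_i\,z'\cdot\hat{\mathbf m}$.

Under $\mathbb E\langle\cdot\rangle_0$, every fixed exponential moment of $|X|$ and $|X'|$ is bounded. This follows from Hoeffding's inequality, conditionally on $\theta$, $\sigma$ and the other sites, and then from (7). For any event $B$, two applications of Cauchy–Schwarz give
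$$
\mathbb E\langle\mathbf 1_B\rangle_0\le\mathbb E\big[\big(\langle\mathbf 1_B\rangle\langle e^X\rangle_0\langle e^{-X}\rangle_0\big)^{1/2}\big]\le C\big(\mathbb E\langle\mathbf 1_B\rangle\big)^{1/2}.
$$
Thus (C3) and (C5) transfer to $\mathbb E\langle\cdot\rangle_0$, under which $\rho$ and $\hat m-\beta\hat\kappa$ tend to zero in probability. By (C1), on the event where $v=\beta\hat{\mathbf c}$,
$$
X'-X=x_i\big[\sigma(\beta\hat\kappa-\hat m)-\omega\,z\cdot\hat{\mathbf m}+\zeta\cdot\hat{\mathbf m}\big]-\rho .
$$
So $X'-X$ also tends to zero in probability.

Let $\langle\cdot\rangle'$ be the Gibbs average with weight $e^{\Psi_0+X'}$. The moment bounds and Jensen's inequality yield
$$
\mathbb E\big|\langle\cos\theta_i\rangle-\langle\cos\theta_i\rangle'\big|\le2\,\mathbb E\big[\langle|e^X-e^{X'}|\rangle_0\langle e^{-X}\rangle_0\big]\to0 .
$$
Given the pattern entries at the other sites, $\langle\cos\theta_i\rangle'$ is a function of $z'$ alone. Inequality (C2) gives
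$$
\mathbb E[\xi_i\langle\cos\theta_i\rangle]\le\operatorname{erf}(1/\sqrt{2\alpha})+o(1).
$$
The average of the left side over $i$ is $\mathbb E\langle M\rangle$, which is at least $1-\delta-o(1)$ by (C3). This proves (3). ∎

### 6. Proof of Proposition 3

Let $S$ consist of the first $\lfloor rN\rfloor$ sites. Use the cue with $\theta_i(0)=\pi/2$ on $S$ and $\cos\theta_i(0)=\xi_i$ elsewhere. Its overlap is at least $1-r$.

Choose $i$ uniformly in $S$, and define $\sigma,z$ as above. Let $\Xi$ be the $(p-1)\times(N-1)$ matrix of the non-target patterns without site $i$. Put
$$
v=\Xi(\Xi^{\mathsf T}\Xi)^{-1}\hat\xi,\qquad\text{so that }\ \Xi^{\mathsf T}v=\hat\xi .
$$
With probability tending to one, the least singular value of $\Xi$ is at least $c\sqrt N$ [16]. Since $\hat\xi$ is independent of $\Xi$, Hoeffding's inequality gives $\max_\mu|v_\mu|\le N^{-2/5}$ with probability tending to one. Likewise $|v|^2$ concentrates at $\operatorname{tr}(\Xi^{\mathsf T}\Xi)^{-1}$, which tends to $1/(\alpha-1)$ by the Marchenko–Pastur law. On the exceptional event set $v=0$.

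Construct $z'$ as in Sec. C 1. Let $J'$ agree with $J$, except that the off-diagonal parts of row and column $i$ are replaced by $\Xi^{\mathsf T}z'/N$. Let $K$ be the Hebb matrix of the non-target patterns with its diagonal removed. By (C1), off the exceptional event, the change in row $i$ is
$$
d=-\omega K_{i\cdot}+\Xi^{\mathsf T}\zeta/N .
$$
With $x=f(\theta)$, the force changes by $\Delta_i=f'(\theta_i)\,d\cdot x$, and by $\Delta_j=f'(\theta_j)d_jx_i$ for $j\ne i$. Hence
$$
|\Delta|^2+|\dot\Delta|^2\le C\Big[(1+\dot\theta_i^2)(d\cdot x)^2+(d\cdot\dot x)^2+\sum_jd_j^2(1+\dot\theta_i^2+\dot\theta_j^2)\Big].
$$

Evaluate this along the original trajectory, which is independent of $\zeta$ given the patterns. For $b=x$ or $b=\dot x$,
$$
\mathbb E_\zeta(d\cdot b)^2\le\omega^2(Kb)_i^2+4\omega\|J\|\|b\|^2,\qquad \mathbb E_\zeta d_j^2\le\omega^2K_{ij}^2+C\omega/N .
$$
Because $i$ is uniform in $S$, the integrals over $[0,t_*]$ of $\|\dot\theta\|^2$, $\dot\theta_i^2$, $(K\dot x)_i^2$ and $\sum_jK_{ij}^2\dot\theta_j^2$ have bounded expectations. So does $\sup_t(Kx)_i^2$, which is at most $2(Kx(0))_i^2+2t_*\int(K\dot x)_i^2dt$. Since $\omega\to0$, it follows that
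$$
|\Delta(0)|^2+\int_0^{t_*}|\Delta+\tau\dot\Delta|^2dt\to0\quad\text{in probability}.
$$

In the stochastic equation for $\dot\theta$, replacing $J$ by $J'$ shifts the Gaussian initial value by $\Delta(0)$ and the drift by $(\Delta+\tau\dot\Delta)/\tau$. Apply Girsanov's theorem and Pinsker's inequality, stopping when the integral above reaches a small threshold. The expected total variation distance between the two path laws tends to zero.

Given the other sites, the law of the $J'$-dynamics depends only on $z'$. Applying (C2) on $S$, and the trivial bound elsewhere, gives
$$
1-\delta-o(1)\le\mathbb EM(\theta(t_*))\le1-r+r\operatorname{erf}\big(1/\sqrt{2(\alpha-1)}\big)+o(1).\qquad∎
$$
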